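\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}

\title{The Asymmetric Tradeoff of Erasure and Undetected Errors on Full-Rank Quantum Channels,\\ With or Without Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

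\begin{abstract}
Hayashi and Tan showed that, over $n$ uses of a discrete memoryless channel, giving up $k=bn^{1-t}$ nats of message reduces the undetected error probability to about $\e^{-k}$. They proved tightness for the average over one random ensemble on additive channels. We show that this price is necessary and sufficient, among all codes, on every non-constant finite-dimensional quantum channel with a positive definite Choi operator. Codewords may be entangled, and the result holds both with and without entanglement assistance. Up to $O(k^2/n+\log(n/\gamma))$ nats and a change of $\gamma$ in the total error probability, the best code with undetected error $\e^{-k}$ is $k$ nats smaller than the best ordinary code. The proof uses no formula for the capacity or the dispersion. The conclusion extends to all non-constant finite-dimensional channels if the undetected error bound must survive a contamination of the channel of order $(k\log n)/n$. For classical-quantum channels with full-rank outputs and positive dispersion, we obtain the optimal total error in the moderate deviations and mixed regimes, and shared entanglement does not improve it. In contrast, on classical channels, non-signalling assistance removes the price at these scales.
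\end{abstract}

\section{Introduction}

\subsection{Background}
A decoder with an erasure option may decline to name a message. It is judged by two numbers: the probability that it fails to name the correct message (total error), and the probability that it names a wrong one (undetected error). Forney~\cite{Forney} found the optimal decoder for a given codebook and derived random coding exponents, which were later refined in~\cite{Merhav,SBM}. Tan and Moulin~\cite{TanMoulin} showed that a fixed positive undetected error probability has no effect on the second-order coding rate.

Hayashi and Tan~\cite{HT} studied the range between these two settings. Consider a discrete memoryless channel (DMC) with capacity $C$ and, for simplicity, a single dispersion $V>0$. They constructed codes with
\begin{equation}\label{eq:regime}
\log M_n=nC-an^{1-t}
\end{equation}
whose undetected error is at most $\exp(-(b+o(1))n^{1-t})$. In the \emph{moderate deviations} regime, $0<t<1/2$ and $a>b>0$, their total error is $\exp(-(\frac{(a-b)^2}{2V}+o(1))n^{1-2t})$. In the \emph{mixed} regime, $t=1/2$, it tends to $\Phi((b-a)/\sqrt V)$. These are the error probabilities of an ordinary code that is $bn^{1-t}$ nats larger. The converse in~\cite{HT} concerns the ensemble average of uniformly drawn codebooks on additive DMCs. More recent finite-length achievability bounds appear in~\cite{Sauter,EF}, and bounds on the exponents for codes with feedback appear in~\cite{NZ}.

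For ordinary coding over classical-quantum channels, the second-order and moderate deviations expansions are known~\cite{TT,CTT,CH}. Second-order expansions are also known for several other classes of channels~\cite{SF}, and they have been studied with entanglement assistance~\cite{DTW,EA2}. For a general quantum channel, the unassisted capacity is given by a regularized formula, since the Holevo information is not additive~\cite{Hastings}. Ji, Regula and Wilde~\cite{JRW} considered quantum decoders with an inconclusive outcome, but without a constraint on its probability. We are not aware of an earlier determination of the tradeoff of~\cite{HT} for quantum channels, or for entanglement-assisted codes on classical channels.

\subsection{Main Contributions}
Our main result (Theorems~\ref{thm:direct} and~\ref{thm:conv}) reduces erasure decoding to ordinary decoding. On a non-constant quantum channel with a positive definite Choi operator, the constraint that the undetected error be at most $\e^{-k}$ costs
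\[
k+O\big(k^2/n+\log(n/\gamma)\big)
\]
nats, where $\gamma$ is an arbitrary slack in the total error. This holds for unassisted codes with entangled codewords and for entanglement-assisted codes. It applies even when the optimal ordinary code size is unknown. The reason is that the converse is a construction: from a code with undetected error $\e^{-k}$, it builds an ordinary code roughly $\e^k$ times larger.

Second, we treat all remaining non-constant channels, including DMCs with zero transition probabilities, under a robustness requirement. Our codes meet the undetected error bound on all memoryless channels simultaneously. Conversely, no code does essentially better if the bound must survive a contamination of order $(k\log n)/n$.

Third, we evaluate the optimal performance in both regimes of~\cite{HT} for classical-quantum channels with positive dispersion, assuming either full rank or robustness (Corollaries~\ref{cor:md} and~\ref{cor:mixed}). Entanglement assistance leaves the answer unchanged. Non-signalling assistance on a DMC, however, gives an exponentially small undetected error with no loss in the first- or second-order rate (Proposition~\ref{prop:ns}). Hence our converse cannot be obtained from any argument that also applies to non-signalling codes, as the usual hypothesis testing converse does~\cite{PPV,Matthews}.

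The new tool is a filtering lemma (Lemma~\ref{lem:filter}). It says that a decoder that rarely confuses two codewords can be gently modified so that it rarely accepts memoryless noise.

\subsection{Paper Organization}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists what remains open. The appendices contain a lemma on projectors and a covering argument.

\section{Notation and Problem Setting}\label{sec:setting}

\subsection{Notation}
All Hilbert spaces are finite-dimensional, and logarithms are natural. We write $h$ for the binary entropy and $\Phi$ for the standard Gaussian distribution function. Inverses are taken on supports, and identity factors are often omitted. For linear maps, $\cM\preceq\cM'$ means that $\cM'-\cM$ is completely positive. Among completely positive maps, this order is preserved by tensor products. For $\xi\ge0$ on a bipartite system $RE$,
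\begin{equation}\label{eq:dim}
\xi\le(\dim E)\,(\Tr_E\xi)\otimes I_E .
\end{equation}
Indeed, the average of $\xi$ over conjugation by the $(\dim E)^2$ Weyl unitaries is $(\Tr_E\xi)\otimes I_E/\dim E$, and $\xi$ is one of the terms.

\subsection{Channels}
We fix a quantum channel $\cN$ from $A$ to $B$, and put $d_A=\dim A$ and $d=\dim B$. Throughout, $\cN$ is \emph{non-constant}, that is, two of its outputs differ. It has \emph{full rank} if its Choi operator $\sum_{i,j}|i\rangle\langle j|\otimes\cN(|i\rangle\langle j|)$ is positive definite. Full-rank channels form an open dense subset of all channels.

A \emph{classical-quantum} (c-q) channel has the form $\cN(X)=\sum_x\langle x|X|x\rangle W_x$. It has full rank exactly when all states $W_x$ are positive definite. A DMC is a c-q channel with diagonal $W_x$. In particular, the additive DMCs of~\cite{HT} have full rank.

For a state $\sigma$ on $B$, let $\cR_\sigma(X)=(\Tr X)\sigma$, with the input system clear from context. Let $\cD_{p,\sigma}=(1-p)\,\mathrm{id}+p\cR_\sigma$, acting on $B$.

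\subsection{Channel Coding with the Erasure Option}
A code $\cC$ of length $n$ and size $M$ consists of
\begin{itemize}
\item states $\tau_1,\dots,\tau_M$ on $RA^n$ that have the same marginal $\kappa$ on $R$, and
\item operators $\Lambda_1,\dots,\Lambda_M\ge0$ on $RB^n$ with $\sum_m\Lambda_m\le I$.
\end{itemize}
The outcome $I-\sum_m\Lambda_m$ is the erasure. The system $R$ is the receiver's share of a prior entangled state. By Uhlmann's theorem, the common marginal condition describes exactly the families that the sender can prepare by acting on the other share. We may assume $\kappa>0$.

A code is \emph{unassisted} if $\dim R=1$. For \emph{entanglement-assisted} codes, $\dim R$ is unrestricted. Unless we say otherwise, each definition and statement below applies to either class, with the same class used throughout.

\subsection{Total and Undetected Error Probabilities}
Put $\rho_m=\cN^{\otimes n}(\tau_m)$. The total error probability, and the undetected error probability on a channel $\cM$, are
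\[
P_1(\cC)=1-\frac1M\sum_m\Tr\Lambda_m\rho_m,\qquad
P_2(\cC,\cM)=\frac1M\sum_m\sum_{m'\ne m}\Tr\Lambda_m\cM^{\otimes n}(\tau_{m'}).
\]
Let $M^*(n,\epsilon)$ be the largest size of a code with $P_1\le\epsilon$. This is the ordinary optimal code size. For $p\in[0,1]$, let $M^*_p(n,\epsilon,\eta)$ be the largest size of a code with $P_1\le\epsilon$ and
\begin{equation}\label{eq:robust}
P_2\big(\cC,(1-p)\cN+p\cM\big)\le\eta\qquad\text{for every channel $\cM$ from $A$ to $B$}.
\end{equation}
The problem of~\cite{HT} is the case $p=0$. For $p=1$, the undetected error bound must hold on every memoryless channel. Clearly $M_1^*\le M_p^*\le M_0^*$. By \eqref{eq:dim}, $\rho_m\le d^n\kappa\otimes I$, so every code satisfies
\begin{equation}\label{eq:trivial}
M\,(1-P_1(\cC))\le d^{2n}.
\end{equation}

\section{Main Results}\label{sec:results}

\subsection{Direct Result}
\begin{theorem}[Direct]\label{thm:direct}
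There is a constant $c$, depending only on $d_A$ and $d$, such that for all $n\ge2$, $k\ge0$ and $0<\gamma<\epsilon<1$,
\[
\log M_1^*(n,\epsilon,\e^{-k})\ge\log M^*(n,\epsilon-\gamma)-k-c\log\frac n\gamma .
\]
\end{theorem}
The proof, in Section~\ref{sec:pf-direct}, passes to a random subcode. This is the familiar device of an outer error-detecting code; see, e.g.,~\cite{Sauter}.

\subsection{Tightness With Respect to All Codes}
\begin{theorem}[Converse]\label{thm:conv}
Let $\cN$ be non-constant. There is a constant $c$, depending only on $\cN$, such that the following hold for all $n\ge2$, $k\ge0$, $\epsilon\ge0$ and $\gamma>0$ with $\epsilon+\gamma<1$.
\begin{itemize}
\item[(a)] If $\cN$ has full rank, then
\[
\log M_0^*(n,\epsilon,\e^{-k})\le\log M^*(n,\epsilon+\gamma)-k+c\Big(\frac{k^2}n+\log\frac n\gamma\Big).
\]
\item[(b)] Without any rank assumption, if $ck(\log n)/n\le p\le1$, then
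\[
\log M_p^*(n,\epsilon,\e^{-k})\le\log M^*(n,\epsilon+\gamma)-k+c\log\frac n\gamma .
\]
\item[(c)] If $\cN$ is a c-q channel, then (a) and (b) remain true with entanglement-assisted codes on the left and unassisted codes on the right.
\end{itemize}
\end{theorem}
The rank assumption cannot simply be deleted from (a). On the binary erasure channel, capacity is achieved by a decoder that erases unless exactly one codeword is compatible with the output. This decoder makes no undetected errors.

Theorem~\ref{thm:conv} is proved in Section~\ref{sec:pf-conv}. Its core is the following lemma, in which the channel $\cN$ plays no role and the dimension of $R$ does not appear.

\begin{lemma}[Filtering]\label{lem:filter}
Let $\kappa>0$ be a state on $R$. Let $\xi_1,\dots,\xi_M\ge0$ and $\Lambda_1,\dots,\Lambda_M\ge0$ be operators on $RB^n$ with $\Tr_{B^n}\xi_m\le\kappa$ and $\sum_m\Lambda_m\le I$, and put $\bar\xi=\frac1M\sum_m\xi_m$. Let $\cQ$ be a finite set of states on $B$, each at least $\lambda I$ with $\lambda>0$. Fix $p\in[0,1]$, $\alpha\in(0,\frac12]$ and $\delta>0$, and define
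\[
u_\sigma=\frac1M\sum_m\sum_{m'\ne m}\Tr\Lambda_m\cD_{p,\sigma}^{\otimes n}(\xi_{m'}),\qquad
L=\frac{\e^{nh(\alpha)}(d/\lambda)^{\alpha n/2}}{\sqrt M}.
\]
Then there is an operator $0\le F\le I$ such that $\Tr\bar\xi(I-F)\le\delta$ and, for every $\sigma\in\cQ$,
\begin{equation}\label{eq:filter}
\sum_m\Tr\big[F\Lambda_mF\,(\kappa\otimes\sigma^{\otimes n})\big]\le\frac{16|\cQ|}{\delta}\big(u_\sigma+\e^{-p\alpha n}+L\big).
\end{equation}
\end{lemma}
The left side of \eqref{eq:filter} is the probability that the filtered decoder names some message when it receives only noise. On the right, $u_\sigma$ is the undetected error after each output has been replaced by noise with probability $p$. If the left side is about $\e^{-k}$, there is room for about $\e^k$ times as many codewords. We obtain these by permuting the coordinates of the existing ones.

\subsection{The Asymptotic Regimes}
For a c-q channel, let $C$ be the capacity and $\sigma^*$ the optimal average output. Let $V_{\min}$ and $V_{\max}$ be the extreme values of $\sum_xP_X(x)V(W_x\|\sigma^*)$ over capacity-achieving $P_X$, where $V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-(\Tr\rho(\log\rho-\log\sigma))^2$. We use two known expansions for unassisted codes. By~\cite[Thm.~4]{TT}, for each fixed $\epsilon\in(0,1)$,
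\begin{equation}\label{eq:so}
\log M^*(n,\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+o(\sqrt n),
\end{equation}
where $V_\epsilon=V_{\min}$ for $\epsilon\le\frac12$ and $V_\epsilon=V_{\max}$ otherwise. By~\cite[Eq.~(3)]{CTT}, for fixed $s>0$ and $0<t<\frac12$,
\begin{equation}\label{eq:md}
\log M^*\big(n,\exp(-sn^{1-2t})\big)=nC-\sqrt{2sV_{\min}}\;n^{1-t}+o(n^{1-t}).
\end{equation}

Fix $a\in\mathbb R$, $b>0$, $t\in(0,\frac12]$ and a sequence $p_n\in[0,1]$. Let $\epsilon_n^*$ be the infimum of $P_1$ over codes of size at least $M_n$, as in \eqref{eq:regime}, that satisfy \eqref{eq:robust} with $p=p_n$ and $\eta=\exp(-bn^{1-t})$. We assume that
\begin{equation}\label{eq:H}
\text{$\cN$ has full rank (in which case $p_n=0$ is allowed), or }\ p_nn^t/\log n\to\infty .
\end{equation}

\begin{corollary}[Moderate Deviations Regime]\label{cor:md}
Let $\cN$ be a c-q channel with $V_{\min}>0$, and assume \eqref{eq:H}. If $0<t<\frac12$ and $a>b$, then, with or without entanglement assistance,
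\[
\lim_{n\to\infty}-\frac{1}{n^{1-2t}}\log\epsilon_n^*=\frac{(a-b)^2}{2V_{\min}} .
\]
\end{corollary}

\begin{corollary}[Mixed Regime]\label{cor:mixed}
Let $\cN$ be a c-q channel with $V_{\min}>0$, and assume \eqref{eq:H}. If $t=\frac12$, then, with or without entanglement assistance,
\[
\lim_{n\to\infty}\epsilon_n^*=
\begin{cases}
\Phi\big((b-a)/\sqrt{V_{\min}}\big),&a\ge b,\\
\Phi\big((b-a)/\sqrt{V_{\max}}\big),&a<b.
\end{cases}
\]
Under \eqref{eq:H}, the same formula holds for any other channel and either class of codes whenever \eqref{eq:so} holds with some constants $C$ and $V_{\max}\ge V_{\min}>0$.
\end{corollary}
The last sentence applies, subject to \eqref{eq:H} and positive dispersion, to unassisted codes on entanglement-breaking channels and on qubit-to-qubit channels~\cite{SF}. It also applies to assisted codes on covariant channels with an irreducible input representation~\cite{DTW}. Note that the variance switches at $a=b$, whereas in~\cite[Thm.~2]{HT} it switches at $a=0$. If $0<a<b$ and $V_{\min}<V_{\max}$, the optimal total error is therefore strictly smaller than the value obtained there.

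Theorem~\ref{thm:conv} also covers exponentially small undetected errors. Define
\[
C(\theta)=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac1n\log M_0^*(n,\epsilon,\e^{-n\theta}).
\]
Then $C=C(0)$ is the unassisted or the entanglement-assisted classical capacity, according to the class of codes.

\begin{corollary}[Slope at Capacity]\label{cor:slope}
For every non-constant full-rank channel there is a constant $c$ such that $C-\theta\le C(\theta)\le C-\theta+c\theta^2$ for all $\theta\ge0$.
\end{corollary}
The order of the term $k^2/n$ in Theorem~\ref{thm:conv}(a) cannot be improved in general. On the binary symmetric channel, Forney~\cite{Forney} achieves the exponent $\theta=C-R+E_{\rm sp}(R)$ at rate $R$, and the sphere packing exponent $E_{\rm sp}(R)$ is of order $(C-R)^2$.

\subsection{Non-Signalling Assistance}
A non-signalling code for a DMC $W$ is a conditional distribution $Z(\bx,\hat m|m,\by)$ whose $\bx$-marginal does not depend on $\by$ and whose $\hat m$-marginal does not depend on $m$~\cite{Matthews}. Here $\hat m$ may be an erasure. Let $P_X$ achieve capacity and let $P_Y$ be its output distribution, with outputs of probability zero removed. Put $\imath(\bx;\by)=\log(W^n(\by|\bx)/P_Y^n(\by))$.

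\begin{proposition}\label{prop:ns}
If $W$ has positive capacity, there is $\theta_0>0$ such that for all $n$ and $M$ some non-signalling code of size $M$ has undetected error at most $\e^{-n\theta_0}$ on $W$ and total error at most
\[
\Pr\big[\imath(X^n;Y^n)<\log(2M)\big]+2\e^{-n\theta_0},\qquad (X^n,Y^n)\sim(P_X\times W)^n .
\]
\end{proposition}
Thus non-signalling codes achieve the rate $C$ for all $\theta\le\theta_0$. If $W$ has positive entries, entanglement-assisted codes achieve only $C-\theta+O(\theta^2)$.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:direct}}\label{sec:pf-direct}
By Lemma~\ref{lem:net} in Appendix~\ref{app:net}, there is a set $\cS'$ of $v=n^{O(1)}$ channels such that every channel $\cM$ satisfies $\cM^{\otimes n}\preceq\e\,\cM'^{\otimes n}$ for some $\cM'\in\cS'$. Hence every code satisfies $\sup_\cM P_2(\cC,\cM)\le\e\sum_{\cM'\in\cS'}P_2(\cC,\cM')$.

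Take a code of size $N=M^*(n,\epsilon-\gamma)$ with total error at most $\epsilon-\gamma$, and put $M=\lfloor\gamma\e^{-k-1}N/v\rfloor$. If $M\le1$, the error-free code with one message proves the claim. Otherwise, keep a uniformly random set of $M$ messages and turn the other decoder outcomes into erasures. The resulting code $\cC$ has $\E P_1(\cC)\le\epsilon-\gamma$, and $\E P_2(\cC,\cM')\le\frac{M-1}{N-1}\le\frac MN$ for each $\cM'$. Therefore
\[
\E\Big[P_1(\cC)+\e^{k+1}\sum_{\cM'\in\cS'}P_2(\cC,\cM')\Big]\le\epsilon .
\]
So some choice has $P_1\le\epsilon$ and $\sup_\cM P_2\le\e^{-k}$. Since $M\ge\gamma\e^{-k-1}N/(2v)$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:pf-conv}
Apply Lemma~\ref{lem:net} to the set of output states of $\cN$. This gives a set $\cQ$ of $n^{O(1)}$ states such that
\begin{equation}\label{eq:net}
\text{for every state $\phi$ on $A$ there is $\sigma\in\cQ$ with }\ \cN(\phi)^{\otimes n}\le\e\,\sigma^{\otimes n}.
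\end{equation}
Each $\sigma\in\cQ$ has the form $(n\cN(\phi)+I/d)/(n+1)$, so $\sigma\ge I/((n+1)d)$. Let $\lambda_0\le1/d$ be the smallest eigenvalue of the Choi operator of $\cN$. Every output of $\cN$ is at least $\lambda_0I$, and hence so is every $\sigma\in\cQ$.

We need two more lemmas. The first turns the conclusion of Lemma~\ref{lem:filter} into a larger ordinary code.

\begin{lemma}[Enlargement]\label{lem:enlarge}
Let $\gamma>0$ and $\epsilon+\gamma<1$. Consider a code of size $M$ with $P_1\le\epsilon$, and put $\bar\rho=\frac1M\sum_m\rho_m$. Suppose that $0\le F\le I$ and $\beta>0$ satisfy $\Tr\bar\rho(I-F)\le\gamma^2/64$ and $\sum_m\Tr[F\Lambda_mF(\kappa\otimes\sigma^{\otimes n})]\le\beta$ for all $\sigma\in\cQ$. Then
\[
M^*(n,\epsilon+\gamma)\ge\frac{\gamma^2M}{14\,\e\,(n+1)^{d_A^2}\,\beta}.
\]
For a c-q channel, this bound holds for the unassisted $M^*$ even if the given code is assisted.
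\end{lemma}

The second says that on a full-rank channel, replacing a fraction $p$ of the outputs has a cost that is quadratic in $p$, once a small part of the channel has been discarded.

\begin{lemma}[Change of Channel]\label{lem:change}
Let $\cN$ have full rank. There is a constant $c_1$, depending only on $\cN$, with the following property. For every $n$ and $\delta\in(0,\frac12]$, there is a completely positive map $\tilde\cN_n\preceq\cN^{\otimes n}$ with $\Tr\tilde\cN_n(\tau)\ge1-\delta$ for all states $\tau$, such that for every $p\in[0,1]$ and every state $\sigma\ge\lambda_0I$,
\[
\cD_{p,\sigma}^{\otimes n}\circ\tilde\cN_n\preceq\e^{c_1(np^2+\log(1/\delta))}\,\cN^{\otimes n}+\e^{-np/3}\cM_n
\]
for some channel $\cM_n$ from $A^n$ to $B^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Implied constants depend only on $\cN$. Put $\Delta=k^2/n+\log(n/\gamma)$ in case (a), and $\Delta=\log(n/\gamma)$ in case (b). Fix a code of size $M$ that meets the constraints on the left side. We must show that
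\begin{equation}\label{eq:goal}
\log M+k\le\log M^*(n,\epsilon+\gamma)+O(\Delta).
\end{equation}

\emph{Step 1 (Constants).} Since $\cN$ is non-constant, two input states and a measurement yield a DMC of positive capacity. Its random coding exponent is positive below capacity~\cite[Ch.~5]{Gallager}. So there are $r\in(0,1]$ and $n_0\ge3$ such that, already for unassisted codes,
\begin{equation}\label{eq:r}
M^*(n,\e^{-rn})\ge\e^{2rn}\qquad(n\ge n_0).
\end{equation}
We choose $\lambda$ and $\alpha\in(0,r/4]$ so that
\begin{equation}\label{eq:alpha}
h(\alpha)+\tfrac\alpha2\log(d/\lambda)\le r/4\qquad(n\ge n_0).
\end{equation}
In case (a), take $\lambda=\lambda_0$ and a small constant $\alpha$. In case (b), take $\lambda=1/((n+1)d)$ and $\alpha=r/(4\log n)$. The left side of \eqref{eq:alpha} then tends to $r/8$, so it suffices to increase $n_0$. We also require $c\ge4/r$. In case (b) this gives $k\le prn/(4\log n)$, which equals $p\alpha n$ and is at most $n$.

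\emph{Step 2 (Degenerate parameters).} Suppose that $n<n_0$, or that $\gamma<\e^{-rn}$, or that $k>\alpha n$ in case (a). Then $n=O(\Delta)$. Also $k=O(\Delta)$, because $k\le n+k^2/n$ in case (a) and $k\le n$ in case (b). By \eqref{eq:trivial}, $\log M\le2n\log d+\log(1/\gamma)=O(\Delta)$, and \eqref{eq:goal} follows.

We may thus assume that $n\ge n_0$, $\gamma\ge\e^{-rn}$ and $k\le\alpha n\le rn/4$. If $M<\e^{rn}$, then \eqref{eq:goal} follows from \eqref{eq:r}. So assume $M\ge\e^{rn}$. By \eqref{eq:alpha}, the quantity $L$ of Lemma~\ref{lem:filter} then satisfies $L\le\e^{-rn/4}\le\e^{-k}$.

\emph{Step 3 (Bounding $u_\sigma$).} Let $\delta=\gamma^2/128$. In case (b), take $\xi_m=\rho_m$ and the given $p$. Since $\cD_{p,\sigma}\circ\cN=(1-p)\cN+p\cR_\sigma$, condition \eqref{eq:robust} gives $u_\sigma\le\e^{-k}$.

In case (a), take $p=k/(\alpha n)$ and $\xi_m=\tilde\cN_n(\tau_m)$. An undetected error probability is at most one on any channel, and $\alpha\le\frac13$. So Lemma~\ref{lem:change} gives
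\[
u_\sigma\le\e^{c_1(np^2+\log(1/\delta))}\e^{-k}+\e^{-k/(3\alpha)}\le\e^{-k+O(\Delta)}\qquad(\sigma\in\cQ).
\]
In both cases, $0\le\xi_m\le\rho_m$, $\Tr(\rho_m-\xi_m)\le\delta$ and $\e^{-p\alpha n}\le\e^{-k}$.

\emph{Step 4 (Filtering and enlarging).} The operator $F$ of Lemma~\ref{lem:filter} satisfies $\Tr\bar\rho(I-F)\le2\delta=\gamma^2/64$. The right side of \eqref{eq:filter} is at most $\beta=\e^{-k+O(\Delta)}$. Lemma~\ref{lem:enlarge} now gives \eqref{eq:goal}. Part (c) follows from the last sentence of that lemma, since Steps 1 and 2 used only unassisted codes on the right side.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter}: Filtering}
Let $S\subseteq\{1,\dots,n\}$ contain each index independently with probability $p$, and let $\E$ denote the expectation over $S$. Put $K=8|\cQ|/\delta$.

\emph{Step 1 (The filter).} For each $S$, apply Lemma~\ref{lem:proj} in Appendix~\ref{app:proj} on $RB_{S^c}$ to the operator $\Tr_{B_S}\bar\xi$ and the states $\kappa\otimes\sigma^{\otimes S^c}$, $\sigma\in\cQ$. Let $F_S$ be the resulting projector, extended by the identity on $B_S$. Define
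\[
F=\E F_S .
\]
Then $0\le F\le I$ and $\Tr\bar\xi(I-F)\le\delta$.

From now on fix $\sigma\in\cQ$. Write $\Sigma=\kappa\otimes\sigma^{\otimes n}$, $\xi_{m,S}=(\Tr_{B_S}\xi_m)\otimes\sigma^{\otimes S}$ and $\bar\xi_S=\frac1M\sum_m\xi_{m,S}$. Note that $\E\,\xi_{m,S}=\cD_{p,\sigma}^{\otimes n}(\xi_m)$. The range of $F_S$ lies in the support of $\bar\xi_S$. Tensoring the inequalities of Lemma~\ref{lem:proj} with $\sigma^{\otimes S}$ and with its square gives
\begin{equation}\label{eq:FS}
F_S\Sigma F_S\le K\bar\xi_S,\qquad F_S\Sigma^2F_S\le K^2\bar\xi_S^{\,2}.
\end{equation}

\emph{Step 2 (Splitting the filter).} For each $m$, write $F_S=G_{m,S}+H_{m,S}$, where
\[
G_{m,S}=\frac1M\sum_{m'\ne m}\xi_{m',S}\,\bar\xi_S^{-1}F_S,\qquad
H_{m,S}=\frac1M\,\xi_{m,S}\,\bar\xi_S^{-1}F_S .
\]
Both operators act as the identity on $B_S$. If $0\le D\le\bar\xi_S$, then $D\bar\xi_S^{-1}D\le D$. With the first inequality in \eqref{eq:FS}, this yields
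\begin{equation}\label{eq:GH}
G_{m,S}\Sigma G_{m,S}^\dagger\le\frac KM\sum_{m'\ne m}\xi_{m',S},\qquad
H_{m,S}\Sigma H_{m,S}^\dagger\le\frac KM\,\xi_{m,S}.
\end{equation}
The second inequality in \eqref{eq:FS} shows that $Y_S=\bar\xi_S^{-1}F_S\Sigma$ satisfies
\begin{equation}\label{eq:Y}
H_{m,S}\Sigma=\frac1M\,\xi_{m,S}Y_S,\qquad Y_SY_S^\dagger\le K^2I .
\end{equation}

\emph{Step 3 (Decomposition by degree).} Give the operators on $RB^n$ the inner product $\langle X,Z\rangle=\Tr[X^\dagger Z\Sigma]$, with norm $\|\cdot\|$. Let $\cE_i(X)=\Tr_{B_i}[X\sigma_{B_i}]\otimes I_{B_i}$. Since $\Sigma$ is a product, $\cE_i$ is the orthogonal projection onto the operators that act as the identity on $B_i$. These projections commute with each other and with taking adjoints. For $U\subseteq\{1,\dots,n\}$, put
\[
X^U=\prod_{i\in U}(\mathrm{id}-\cE_i)\prod_{i\notin U}\cE_i\,(X).
\]
Then $X=\sum_UX^U$ is an orthogonal decomposition, the operator form of the Efron--Stein decomposition~\cite{ES}. The component $X^U$ acts only on $RB_U$, and $(X^U)^\dagger=(X^\dagger)^U$. The projection $\cE_S=\prod_{i\in S}\cE_i$ fixes $X^U$ if $U\cap S=\emptyset$, and annihilates it otherwise. So $X^>=\sum_{|U|>\alpha n}X^U$ obeys the standard damping estimate (cf.~\cite{OD})
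\begin{equation}\label{eq:damp}
\E\|\cE_SX^>\|^2=\sum_{|U|>\alpha n}(1-p)^{|U|}\|X^U\|^2\le\e^{-p\alpha n}\|X\|^2 .
\end{equation}

Let $\beta$ be the left side of \eqref{eq:filter}, and put $X_m=\Lambda_mF$. Then $\beta=\sum_m\|\Lambda_m^{1/2}F\|^2\ge\sum_m\|X_m\|^2$. Moreover, $\beta=\sum_m\langle X_m,F\rangle=\beta_1+\beta_2+\beta_3$, where
\[
\beta_1=\E\sum_m\langle X_m,G_{m,S}\rangle,\quad
\beta_2=\E\sum_m\langle X_m^>,H_{m,S}\rangle,\quad
\beta_3=\E\sum_m\sum_{|U|\le\alpha n}\langle X_m^U,H_{m,S}\rangle .
\]

\emph{Step 4 (The three terms).} We have $\langle X_m,G_{m,S}\rangle=\langle\Lambda_m^{1/2}F,\Lambda_m^{1/2}G_{m,S}\rangle$. By Cauchy--Schwarz and \eqref{eq:GH},
\[
|\beta_1|^2\le\beta\;\E\sum_m\Tr\big[\Lambda_mG_{m,S}\Sigma G_{m,S}^\dagger\big]\le K\beta u_\sigma .
\]

Next, $H_{m,S}=\cE_SH_{m,S}$, so $\langle X_m^>,H_{m,S}\rangle=\langle\cE_SX_m^>,H_{m,S}\rangle$. By \eqref{eq:GH}, $\sum_m\|H_{m,S}\|^2\le K$. Since $X_m$ does not depend on $S$, Cauchy--Schwarz and \eqref{eq:damp} give
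\[
|\beta_2|^2\le K\beta\,\e^{-p\alpha n}.
\]

Finally, let $Z=X_m^U$ with $|U|\le\alpha n$. By \eqref{eq:Y}, Cauchy--Schwarz and $\Tr\xi_{m,S}\le1$,
\[
|\langle Z,H_{m,S}\rangle|=\frac1M\big|\Tr[Z^\dagger\xi_{m,S}Y_S]\big|\le\frac KM\big(\Tr[\xi_{m,S}ZZ^\dagger]\big)^{1/2}.
\]
The operator $ZZ^\dagger$ acts only on $RB_U$. By \eqref{eq:dim}, the marginal of $\xi_{m,S}$ on this system is at most $d^{|U|}\kappa\otimes I\le(d/\lambda)^{|U|}\kappa\otimes\sigma^{\otimes U}$. Therefore
\[
\Tr[\xi_{m,S}ZZ^\dagger]\le(d/\lambda)^{\alpha n}\|Z^\dagger\|^2\le(d/\lambda)^{\alpha n}\|X_m^\dagger\|^2\le(d/\lambda)^{\alpha n}\Tr\Lambda_m\Sigma ,
\]
where the last step uses $X_mX_m^\dagger=\Lambda_mF^2\Lambda_m\le\Lambda_m$. There are at most $\e^{nh(\alpha)}$ sets $U$ with $|U|\le\alpha n$. Also $\sum_m(\Tr\Lambda_m\Sigma)^{1/2}\le\sqrt M$, because $\sum_m\Lambda_m\le I$. Thus $|\beta_3|\le KL$.

Adding the three bounds, we get
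\[
\beta\le\sqrt{K\beta}\,\big(\sqrt{u_\sigma}+\e^{-p\alpha n/2}\big)+KL\le\frac\beta2+K\big(u_\sigma+\e^{-p\alpha n}\big)+KL .
\]
This proves \eqref{eq:filter}.\qed

\subsection{Proof of Lemma~\ref{lem:enlarge}: Enlargement}
We use position-based coding~\cite{AJW} and two known inequalities. The de Finetti reduction~\cite{CKR} states that, for a fixed probability measure $\mathrm d\phi$ on the states of $A$, every permutation-invariant state $\tau$ on $A^n$ satisfies
\begin{equation}\label{eq:dF}
\tau\le(n+1)^{d_A^2}\int\phi^{\otimes n}\,\mathrm d\phi .
\end{equation}
The Hayashi--Nagaoka inequality~\cite[Lem.~2]{HN} states that, for $0\le T\le I$, $T'\ge0$ and $s>0$,
\begin{equation}\label{eq:HN}
I-(T+T')^{-1/2}T(T+T')^{-1/2}\le(1+s)(I-T)+(2+s+s^{-1})T' .
\end{equation}

Put $T_m=F\Lambda_mF$. Since $\Lambda_m-T_m=(I-F)\Lambda_m+F\Lambda_m(I-F)$ and $(I-F)^2\le I-F$, Cauchy--Schwarz gives $|\Tr\rho_m(\Lambda_m-T_m)|\le2(\Tr\rho_m(I-F))^{1/2}$. By concavity of the square root,
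\begin{equation}\label{eq:tests}
\frac1M\sum_m\Tr T_m\rho_m\ge1-\epsilon-\frac\gamma4,\qquad\text{while}\qquad
\frac1M\sum_m\Tr T_m(\kappa\otimes\sigma^{\otimes n})\le\frac\beta M\quad(\sigma\in\cQ).
\end{equation}

For $j=1,\dots,M'$, draw independently a uniform message $m_j$ and a uniform permutation $\pi_j$ of the $n$ coordinates. The receiver holds copies $R_1,\dots,R_{M'}$ of $R$. The new state for message $j$ is $\pi_j\tau_{m_j}\pi_j^\dagger$ on $R_jA^n$, tensored with $\kappa$ on each other $R_l$. These states have the common marginal $\kappa^{\otimes M'}$, and the new code is unassisted if the old one is. Let $\rho_j'$ be the channel output for message $j$, and let $T_j'=\pi_jT_{m_j}\pi_j^\dagger$ act on $R_jB^n$.

The channel $\cN^{\otimes n}$ commutes with permutations, so $\E\Tr T_j'\rho_j'\ge1-\epsilon-\gamma/4$. For $l\ne j$, the expected marginal of $\rho_j'$ on $R_lB^n$ is $\kappa\otimes\cN^{\otimes n}(\tau)$ for a permutation-invariant state $\tau$. By independence, \eqref{eq:dF}, \eqref{eq:net} and \eqref{eq:tests},
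\[
\E\Tr T_l'\rho_j'\le q:=\e\,(n+1)^{d_A^2}\beta/M .
\]
Decode with the operators $(\sum_lT_l')^{-1/2}T_j'(\sum_lT_l')^{-1/2}$. By \eqref{eq:HN} with $s=\gamma/4$, the expected total error is at most
\[
\Big(1+\frac\gamma4\Big)\Big(\epsilon+\frac\gamma4\Big)+\frac7\gamma(M'-1)q .
\]
This is at most $\epsilon+\gamma$ for $M'=\lceil\gamma^2/(14q)\rceil$, which proves the bound.

Now let $\cN$ be a c-q channel. Then $\rho_m=\sum_\bx\kappa_{m,\bx}\otimes W_{x_1}\otimes\dots\otimes W_{x_n}$, where $\kappa_{m,\bx}=\langle\bx|\tau_m|\bx\rangle\ge0$ and $\sum_\bx\kappa_{m,\bx}=\kappa$. In place of $m$, draw the pair $(m,\bx)$ with probability $\Tr\kappa_{m,\bx}/M$. Associate with it the input $|\bx\rangle\langle\bx|$ and the test $\Tr_R[T_m\kappa_{m,\bx}]/\Tr\kappa_{m,\bx}$ on $B^n$, which lies between $0$ and $I$. Both averages in \eqref{eq:tests} keep their values, and $R$ has disappeared. The construction above then gives an unassisted code.\qed

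\subsection{Proof of Lemma~\ref{lem:change}: Change of Channel}
The states $\sigma\ge\lambda_0I$ form a compact subset of the relative interior of the state space. They therefore lie in the convex hull of finitely many states $\omega_1,\dots,\omega_\ell$. The Choi operator of each $\cR_{\omega_j}$ is at most $I$, so we can write
\[
\cN=\sum_{j=0}^\ell\mu_j\cN_j,\qquad \mu_0=1-\lambda_0,\qquad \mu_j=\lambda_0/\ell\ \text{ and }\ \cN_j=\cR_{\omega_j}\quad(j\ge1),
\]
where $\cN_0$ is a channel. Thus $\cN^{\otimes n}=\E\,\cN_\bj$, where $\bj\sim\mu^n$ and $\cN_\bj=\bigotimes_i\cN_{j_i}$.

Let $z=\sqrt{\log(\ell/\delta)/(2n)}$. Let $\mathcal G$ be the set of sequences in which each letter $j\ge1$ has relative frequency at most $\mu_j+z$. Hoeffding's inequality gives $\mu^n(\mathcal G)\ge1-\delta$. Define $\tilde\cN_n=\E[\mathbf 1\{\bj\in\mathcal G\}\cN_\bj]$. This map has the first two properties claimed, and it does not depend on $\sigma$ or $p$.

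Write $\sigma=\sum_{j\ge1}\nu_j\omega_j$ for a probability vector $\nu$, and set $\nu_0=0$. Let $S$ contain each index independently with probability $p$, and obtain $\bj'$ from $\bj$ by redrawing the coordinates in $S$ from $\nu$. Then
\[
\cD_{p,\sigma}^{\otimes n}\circ\tilde\cN_n=\E[\mathbf 1\{\bj\in\mathcal G\}\cN_{\bj'}].
\]
By the Chernoff bound, $\Pr(|S|>2np)\le\e^{-np/3}$. The contribution of this event is dominated by $\e^{-np/3}\cM_n$ for some channel $\cM_n$.

If $\bj\in\mathcal G$ and $|S|\le2np$, the relative frequencies of $\bj'$ satisfy $f_j\le\mu_j+z+2p$ for $j\ge1$. The unconditional law of $\bj'$ is $\mu'^n$, with $\mu'=(1-p)\mu+p\nu$. For any sequence with such frequencies, the inequality $\log(1+x)\le x$ gives
\[
\log\frac{\mu'^n(\bj')}{\mu^n(\bj')}\le np\sum_{j\ge0}f_j\Big(\frac{\nu_j}{\mu_j}-1\Big)
=np\sum_{j\ge1}\nu_j\frac{f_j-\mu_j}{\mu_j}
\le\frac{\ell}{\lambda_0}\,np\,(z+2p)\le\frac\ell{\lambda_0}\,(3np^2+nz^2).
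\]
So the remaining contribution is dominated by $\exp(\frac{\ell}{\lambda_0}(3np^2+nz^2))\,\cN^{\otimes n}$. Since $nz^2=\frac12\log(\ell/\delta)$ and $\delta\le\frac12$, the lemma follows.\qed

\subsection{Proofs of Corollaries~\ref{cor:md}--\ref{cor:slope}}
Let $k=bn^{1-t}$. Theorem~\ref{thm:direct} bounds $M^*_{p_n}$ from below. Under \eqref{eq:H}, Theorem~\ref{thm:conv} bounds it from above for large $n$. For c-q channels, Theorem~\ref{thm:conv}(c) lets us use the unassisted $M^*$ in both bounds, whichever class of codes is considered.

For $t<\frac12$, take $\epsilon_n=\exp(-sn^{1-2t})$ and $\gamma=\epsilon_n/2$. The remainders in the two theorems are $O(n^{1-2t}+\log n)=o(n^{1-t})$. Since $M^*$ is monotone in the error and \eqref{eq:md} holds for every $s$, the expansion \eqref{eq:md} also holds at the errors $\epsilon_n\pm\gamma$. Hence
\[
\log M^*_{p_n}(n,\epsilon_n,\e^{-k})=nC-\big(\sqrt{2sV_{\min}}+b+o(1)\big)n^{1-t}.
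\]
For large $n$ we thus have $\epsilon_n^*\le\epsilon_n$ if $\sqrt{2sV_{\min}}<a-b$, and $\epsilon_n^*\ge\epsilon_n$ if $\sqrt{2sV_{\min}}>a-b$. This proves Corollary~\ref{cor:md}.

For $t=\frac12$, fix $\epsilon$ and $\gamma$, apply \eqref{eq:so}, and let $\gamma\downarrow0$ after $n\to\infty$. The function $g(\epsilon)=\sqrt{V_\epsilon}\,\Phi^{-1}(\epsilon)$ is a continuous increasing bijection from $(0,1)$ to $\mathbb R$. We obtain
\[
\log M^*_{p_n}(n,\epsilon,\e^{-k})=nC+\big(g(\epsilon)-b+o(1)\big)\sqrt n .
\]
Therefore $\epsilon_n^*\to g^{-1}(b-a)$, which is Corollary~\ref{cor:mixed}.

Corollary~\ref{cor:slope} follows from Theorems~\ref{thm:direct} and~\ref{thm:conv}(a) with $k=n\theta$ and $\gamma=\epsilon/2$.\qed

\subsection{Proof of Proposition~\ref{prop:ns}}
Since the capacity is positive, $\varrho=\sum_{x,y}P_X(x)\sqrt{W(y|x)P_Y(y)}<1$. Put $\theta_0=-\frac23\log\varrho$ and
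\[
\mathcal A_\by=\{\bx:\imath(\bx;\by)\ge\log(2M)\},\qquad\mathcal B_\by=\{\bx:\imath(\bx;\by)\le-n\theta_0\}.
\]
These sets are disjoint, and $P_X^n(\mathcal A_\by)\le1/(2M)$ by Markov's inequality. Call $\by$ \emph{good} if $P_X^n(\mathcal B_\by)\ge\frac12$. Two further uses of Markov's inequality give
\[
P_Y^n(\by\text{ is not good})\le2\,(P_X^n\times P_Y^n)(\imath>-n\theta_0)\le2\,\e^{n\theta_0/2}\varrho^n=2\e^{-n\theta_0}.
\]

The code draws $\bx\sim P_X^n$ regardless of $m$ and $\by$. If $\by$ is good and $\bx\in\mathcal A_\by$, it outputs $m$. If $\by$ is good and $\bx\in\mathcal B_\by$, it outputs each $m'\ne m$ with probability $P_X^n(\mathcal A_\by)/P_X^n(\mathcal B_\by)\le1/M$. In all remaining cases it erases.

For good $\by$, every message has marginal probability $P_X^n(\mathcal A_\by)$ under $Z(\cdot,\cdot|m,\by)$, whatever $m$ is. So the code is non-signalling. When it is used on $W$, the pair $(X^n,Y^n)$ has law $(P_X\times W)^n$, and the bound on the total error follows. An undetected error requires $\imath(X^n;Y^n)\le-n\theta_0$, which has probability at most $\e^{-n\theta_0}$.\qed

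\section{Conclusion and Future Work}\label{sec:concl}
On a non-constant full-rank quantum channel, an undetected error of $\e^{-k}$ costs $k$ nats, up to the remainder and the slack in Theorem~\ref{thm:conv}. Neither entangled codewords nor shared entanglement lowers this cost. Three questions are not answered here.
\begin{enumerate}
\item For channels without full rank, our converse needs the robustness condition \eqref{eq:robust}. We have not determined the cost for these channels when $p=0$.
\item We have not determined the coefficient of $\theta^2$ in Corollary~\ref{cor:slope}, or whether entanglement assistance changes it on a DMC.
\item Our messages are classical. The same question can be asked for unassisted transmission of quantum states with a failure flag.
\end{enumerate}

\appendices

\section{A Projector Lemma}\label{app:proj}
The idea that any reference state is dominated by the actual state after a small modification appears in work on the smooth max-information~\cite{CBR}. We need the modification to be a single orthogonal projector that serves several reference states and also controls their squares.

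\begin{lemma}\label{lem:proj}
Let $\rho\ge0$, let $\omega_1,\dots,\omega_v$ be states on the same space, let $\delta>0$, and put $K=8v/\delta$. There is an orthogonal projector $F$, with range in the support of $\rho$, such that $\Tr\rho(I-F)\le\delta$ and $F\omega_l^sF\le K^s\rho^s$ for all $l$ and $s\in\{1,2\}$.
\end{lemma}
\begin{proof}
For $i\in\mathbb Z$, let $\Pi_i$ and $Q_{l,i}$ be the spectral projectors of $\rho$ and of $4\omega_l/K$ for the interval $(2^{i-1},2^i]$. Let $F_i$ project onto the vectors in the range of $\Pi_i$ that are annihilated by every $Q_{l,j}$ with $j>i$. Put $F=\sum_iF_i$. Counting linear constraints gives $\rank(\Pi_i-F_i)\le\sum_l\sum_{j>i}\rank Q_{l,j}$. Hence
\[
\Tr\rho(I-F)\le\sum_i2^i\rank(\Pi_i-F_i)\le\sum_{l,j}2^j\rank Q_{l,j}\le\sum_l2\Tr\frac{4\omega_l}K=\delta .
\]
For any vector $\psi$ we have $Q_{l,j}F\psi=Q_{l,j}\sum_{i\ge j}F_i\psi$, so $|Q_{l,j}F\psi|^2\le\sum_{i\ge j}|\Pi_i\psi|^2$. It follows that
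\[
\psi^\dagger F\omega_l^sF\psi\le\Big(\frac K4\Big)^s\sum_j2^{js}\sum_{i\ge j}|\Pi_i\psi|^2
\le2\Big(\frac K4\Big)^s\sum_i2^{is}|\Pi_i\psi|^2
\le2\Big(\frac K2\Big)^s\psi^\dagger\rho^s\psi ,
\]
and $2(K/2)^s\le K^s$.
\end{proof}

\section{A Covering Lemma}\label{app:net}
\begin{lemma}\label{lem:net}
Let $\cS$ be a nonempty set of channels from a system of dimension $d'$ to $B$. There is a set $\cS'$ of at most $(3ndd')^{(dd')^2}$ channels, each of the form $(n\cM_0+\cR_{I/d})/(n+1)$ with $\cM_0\in\cS$, such that every $\cM\in\cS$ satisfies $\cM^{\otimes n}\preceq\e\,\cM'^{\otimes n}$ for some $\cM'\in\cS'$. The case $d'=1$ is the corresponding statement for states.
\end{lemma}
\begin{proof}
The Choi operators of $\cS$ lie in a ball of radius $d'$, in operator norm, in a real space of dimension $(dd')^2$. By comparing volumes, a maximal $1/(nd)$-separated subset has at most $(1+2ndd')^{(dd')^2}$ elements. Each Choi operator $J$ of $\cS$ is within $1/(nd)$ of some element $J_0$ of this subset, so
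\[
J\le J_0+\frac I{nd}=\Big(1+\frac1n\Big)\frac{nJ_0+I/d}{n+1}.
\]
The Choi operator of $\cR_{I/d}$ is $I/d$. Taking $n$-th tensor powers completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Forney} G. D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{Merhav} N. Merhav, ``Error exponents of erasure/list decoding revisited via moments of distance enumerators,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{SBM} A. Somekh-Baruch and N. Merhav, ``Exact random coding exponents for erasure decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{TanMoulin} V. Y. F. Tan and P. Moulin, ``Fixed error asymptotics for erasure and list decoding,'' arXiv:1402.4881.
\bibitem{HT} M. Hayashi and V. Y. F. Tan, ``Asymmetric evaluations of erasure and undetected error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1407.0142.
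\bibitem{Sauter} A. Sauter, A. O. Kislal, G. Durisi, G. Liva, B. Matuz and E. G. Str\"om, ``Undetected error probability in the short blocklength regime: Approaching finite-blocklength bounds with polar codes,'' arXiv:2503.02782.
\bibitem{EF} N. Elkayam and M. Feder, ``One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding,'' arXiv:2608.15169.
\bibitem{NZ} B. Nakibo\u{g}lu and L. Zheng, ``Error-and-erasure decoding for block codes with feedback,'' arXiv:0903.4386.
\bibitem{TT} M. Tomamichel and V. Y. F. Tan, ``Second-order asymptotics for the classical capacity of image-additive quantum channels,'' \emph{Commun. Math. Phys.}, vol.~338, 2015; arXiv:1308.6503.
\bibitem{CTT} C. T. Chubb, V. Y. F. Tan and M. Tomamichel, ``Moderate deviation analysis for classical communication over quantum channels,'' \emph{Commun. Math. Phys.}, vol.~355, 2017; arXiv:1701.03114.
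\bibitem{CH} H.-C. Cheng and M.-H. Hsieh, ``Moderate deviation analysis for classical-quantum channels and quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{SF} Z. Song and K. Fang, ``Second-order classical capacity of several classes of quantum channels,'' arXiv:2612.05246.
\bibitem{DTW} N. Datta, M. Tomamichel and M. M. Wilde, ``On the second-order asymptotics for entanglement-assisted communication,'' \emph{Quantum Inf. Process.}, vol.~15, 2016.
\bibitem{EA2} ``Second-order entanglement-assisted classical capacity,'' arXiv:2612.20511.
\bibitem{Hastings} M. B. Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Phys.}, vol.~5, 2009.
\bibitem{JRW} K. Ji, B. Regula and M. M. Wilde, ``Postselected communication over quantum channels,'' arXiv:2308.02583.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
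\bibitem{Matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{ES} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol.~9, 1981.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{AJW} A. Anshu, R. Jain and N. A. Warsi, ``Building blocks for communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{CKR} M. Christandl, R. K\"onig and R. Renner, ``Postselection technique for quantum channels with applications to quantum cryptography,'' \emph{Phys. Rev. Lett.}, vol.~102, 020504, 2009.
\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
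\bibitem{CBR} N. Ciganovi\'c, N. J. Beaudry and R. Renner, ``Smooth max-information as one-shot generalization for mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\end{thebibliography}

\end{document}
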